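# The Temperature of Fractional Underdamped Langevin Dynamics: A Gibbs Law Set by the Tail Index of the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional underdamped Langevin dynamics (FULD) passes the momentum through the score of an $\alpha$-stable density. It preserves a Gibbs measure when the noise is exactly the one for which the score was computed. We ask what it samples when the noise has another size or shape, or depends on the position. For a non-convex loss $\lambda f$ with $\lambda\to\infty$, we prove that the stationary law is still of the form $e^{-\theta\lambda f}$ on the logarithmic scale, with
$$\theta=(1+\alpha+b)/\kappa .$$
Here $\alpha$ is the tail index of the noise, $\kappa/v$ is the decay of the momentum map, and $\lambda^{-b}$ is the noise intensity. The scale, skewness and state dependence of the noise do not enter, and neither does the friction. Thus FULD selects global minima without being calibrated to the size of the noise, and a fixed value of its "inverse temperature" $\beta$ has no effect on $\theta$. We also prove the corresponding Arrhenius law.

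## 1 Introduction

Stochastic gradient descent with momentum is commonly used to minimize a non-convex loss $f$. When its gradient noise is heavy-tailed, the modes of its stationary law need not be minima of $f$. To remove this bias, Şimşekli, Zhu, Teh and Gürbüzbalaban (2020) proposed FULD:
$$dv_t=-(\gamma v_t+\nabla f(x_t))\,dt+(\gamma/\beta)^{1/\alpha}dL^\alpha_t,\qquad dx^i_t=g_\alpha'(v^i_t)\,dt. \tag{1}$$
The process $L^\alpha$ has independent symmetric $\alpha$-stable components, $0<\alpha<2$, and $e^{-g_\alpha}$ is the symmetric $\alpha$-stable density of scale $\alpha^{-1/\alpha}$. For $\beta=1$, the density $\exp(-f(x)-\sum_i g_\alpha(v^i))$ is invariant.

This invariance comes from an exact identity between the kinetic energy and the noise. In applications the noise is supplied by the data. Its size is unknown and varies with $x$, and the FULD paper leaves state-dependent noise for future work. Even changing $\beta$ in (1) breaks the identity. We therefore ask:

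*When the noise is not the one FULD was designed for, does FULD still have a temperature, and what determines it?*

A heuristic suggests the answer. Take one coordinate facing a force of order $\lambda\gg1$, and let the momentum map decay like $\kappa/v$. A jump that raises $v$ to order $\lambda$ supplies kinetic energy $\kappa\log\lambda$, which turns into potential energy as $v$ returns to zero. To keep this gain, another such jump must arrive in the time $1/\lambda$ during which $v$ is near zero. This has probability about $\beta^{-1}\lambda^{-1-\alpha}$. Each unit of energy therefore costs
$$\frac{(1+\alpha)\log\lambda+\log\beta+O(1)}{\kappa\log\lambda}$$
in log-probability. All other features of the noise are hidden in the $O(1)$.

**Contributions:** We prove that the limit of this ratio is the inverse temperature, in every dimension and for non-convex losses. Theorem 1 is a large deviation principle for the invariant measures, and Theorem 2 gives the mean time to leave a well. The noise may be skewed and state-dependent, may have a correlated Gaussian part, and may have a different tail index in each coordinate. The main obstacle is that the heuristic fails wherever a partial derivative of $f$ is small. We overcome it with a deterministic result about continuous paths (Proposition 1).

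## 2 Technical Background & Related Work

The score $g_\alpha'$ is Lipschitz (Şimşekli et al., 2020, Proposition 1). It has the sign of $v$ by unimodality, and the tail expansion of stable densities gives $vg_\alpha'(v)\to1+\alpha$ as $|v|\to\infty$.

Bao and Wang (2024) prove exponential ergodicity for a variant of FULD whose friction is matched exactly to the noise. Bao and Wang (2022) and Batisse et al. (2026) study the long-time behaviour of Lévy-driven kinetic equations whose invariant law is not explicit. We know of no earlier result that identifies the stationary law of FULD under unmatched noise.

For other algorithms, state-dependent noise leads to different conclusions. With light tails, the stationary law is governed by a quasi-potential that depends on the noise and may favour a non-global minimum (Freidlin and Wentzell, 2012; Azizian et al., 2024). With heavy tails, exit times are polynomial and reflect the width of a well (Imkeller and Pavlyukevich, 2006). This remains so under gradient clipping, where Wang and Rhee (2025, 2026) obtain the exponent by counting the jumps needed to escape. Our heuristic also counts jumps, but their number diverges and their timing contributes to the exponent. Sahin et al. (2026) sample under state-dependent heavy-tailed noise by suppressing it with a robust estimator and injecting Gaussian noise. Here the unknown noise is the only heat source.

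We use the gradient inequality of Łojasiewicz (1963): if $h$ is real-analytic near $y_0$, there are $r\in(0,1)$ and $C$ such that $|h(y)-h(y_0)|^{r}\le C|\nabla h(y)|$ near $y_0$.

## 3 The Temperature of FULD

Let the position space $\mathbb X$ be $\mathbb R^d$ or the torus $\mathbb T^d$, and fix $\gamma>0$. We study
$$\begin{aligned}dv_t&=-(\gamma v_t+\lambda\nabla f(x_t))\,dt+\beta^{-1/2}\Sigma(x_t)\,dB_t+\operatorname{diag}(\sigma(x_t))\,dL_{t/\beta},\\ dx^i_t&=\psi_i(v^i_t)\,dt,\end{aligned}\tag{2}$$
where $B$ is a Brownian motion. Equation (1) for the loss $\lambda f$ is the case $\Sigma=0$, $\sigma_i=1$, $L_t=L^\alpha_{\gamma t}$, $\psi_i=g'_\alpha$.

**Assumption 1.** The processes $B,L^1,\dots,L^d$ are independent. Each $L^i$ is a Lévy process whose Lévy measure has, on $\{|z|>1\}$, a density between two positive multiples of $|z|^{-1-\alpha_i}$, with $\alpha_i>0$. The functions $\Sigma$ and $\sigma_i$ are bounded and Lipschitz, and $\inf\sigma_i>0$.

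**Assumption 2.** Each $\psi_i$ is $C^1$ with bounded derivative, $v\psi_i(v)\ge0$, and $v\psi_i(v)\to\kappa_i\in(0,\infty)$ as $|v|\to\infty$. The parameter $\beta=\beta(\lambda)$ is bounded away from zero, and $\log\beta/\log\lambda\to b\in[0,\infty)$. The number
$$\theta:=(1+\alpha_i+b)/\kappa_i$$
does not depend on $i$.

A *slice* of $\mathbb X$ is obtained by fixing some of the coordinates, possibly none.

**Assumption 3.** The loss $f$ is real-analytic with compact sublevel sets, and its restriction to each slice has only isolated critical points.

For example, take any polynomial of degree less than $2m$ and add $\epsilon\sum_i(x^i)^{2m}$ with $\epsilon>0$. On a slice, the complex zeros of the gradient are bounded, as one sees from the coordinate of largest modulus. A bounded complex algebraic set is finite, so Assumption 3 holds. These losses also meet the growth conditions below.

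All proofs are in the supplementary document.

### 3.1 The stationary law

**Theorem 1.** *Let Assumptions 1–3 hold. If $\mathbb X=\mathbb R^d$, assume also that $\liminf_{|x|\to\infty}|\nabla f|>0$, that $|\nabla^2f|\le C(1+|\nabla f|^2)$, and that $\beta\ge\beta_0$ for a sufficiently large $\beta_0$ independent of $\lambda$.*

*Then (2) has an invariant probability measure for all large $\lambda$. For any choice of such measures, their position marginals $\mu_\lambda$ satisfy, for open $O$ and closed $F$,*
$$\liminf_{\lambda\to\infty}\frac{\log\mu_\lambda(O)}\lambda\ge-\theta\big(\inf_Of-\min f\big),\qquad \limsup_{\lambda\to\infty}\frac{\log\mu_\lambda(F)}\lambda\le-\theta\big(\inf_Ff-\min f\big).$$

Substituting $\kappa_i=1+\alpha_i$ answers our question.

**Corollary 1.** *In Theorem 1, let $\alpha_i<2$ and $\psi_i=g'_{\alpha_i}$. If $\beta$ is fixed, then $\theta=1$, whatever $\beta,\gamma,\sigma$ and $\Sigma$ are. If all $\alpha_i=\alpha$ and $\beta=\lambda^b$, then $\theta=1+b/(1+\alpha)$. In both cases $\mu_\lambda$ concentrates exponentially on the global minima of $f$.*

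To halve the temperature of FULD by weakening the noise, one must therefore divide the noise intensity by $\lambda^{1+\alpha}$.

### 3.2 Escape times

**Theorem 2.** *Let Assumptions 1–3 hold. Let $W$ be a connected component of $\{f<h\}$ with $\overline W\ne\mathbb X$. Start (2) at a local minimum in $W$ with a fixed velocity, and let $\tau$ be the exit time of $x$ from $W$. Then*
$$\lim_{\lambda\to\infty}\lambda^{-1}\log\mathbb E\tau=\theta\,\big(h-\min_Wf\big).$$

### 3.3 The cost of climbing

Fix $\varepsilon>0$, and let $x$ be a continuous path on a compact time interval. An *$i$-run* is an interval $[s,t]$ on which $\partial_if(x)$ has no zero and $\max|\partial_if(x)|<(1+\varepsilon)\min|\partial_if(x)|$. Its *force* is $a=\min|\partial_if(x)|$, and its *work* is
$$a\,\operatorname{sign}(\partial_if)\,(x^i_t-x^i_s).$$
On the torus, the displacement is computed along a lift.

Let $A_N(x)\ge0$ be the supremum of the total work of at most $N$ runs with forces above $1/N$, where runs with the same index may not overlap. Let $n_\rho(x)$ be the largest number of non-overlapping time intervals on each of which $x$ has diameter at least $\rho$.

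**Proposition 1.** *Let Assumption 3 hold and let $K$ be compact.*

1. *For each $\rho>0$ there is $N$ such that every path in $K$ with $n_\rho\ge N$ has $A_N\ge1/N$.*
2. *For each $\eta>0$ there is $N$ such that every path $x:[s,t]\to K$ has $f(x_t)-f(x_s)\le A_N(x)+\eta$.*

So every ascent is accounted for by boundedly many moves against forces bounded away from zero. No bound on the length of the path is needed. In this respect the result differs from the chain rule of Davis et al. (2020), which concerns absolutely continuous curves.

Put $T=\lambda\log\lambda$ and $R_\delta(y)=\{(x,v):|x-y|\le\delta,\ |v|\le\lambda^2\}$. For a set of points, $R_\delta$ denotes the union. The next two results hold under Assumptions 1–3.

**Proposition 2.**

1. *For $h_1<h_2$, uniformly in the initial state,*
$$\mathbb P\big(\exists\, s<t\le2T:\ f(x_s)\le h_1,\ f(x_t)\ge h_2\big)\le e^{-\theta\lambda(h_2-h_1)+o(\lambda)}.$$
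2. *Let $K$ be compact, let $\mathcal C_K$ be the set of critical points in $K$, and let $\delta,M,M'>0$. For large $\lambda$ and every initial state with $|v_0|\le e^{M\lambda}$,*
$$\mathbb P\big(x_t\in K\text{ and }(x_t,v_t)\notin R_\delta(\mathcal C_K)\text{ for all }t\le T\big)\le e^{-M'\lambda}.$$

**Proposition 3.** *For each compact $K$ there is $C_K$ with the following property. Let $\Gamma\subset K$ be a curve from $y$ to $y'$ made of finitely many straight segments and finite-time trajectories of $\dot x=\nabla f(x)$. Put*
$$c(\Gamma)=\theta\cdot(\text{increase of }f\text{ on the trajectories})+C_K\cdot(\text{length of the segments}).$$
*For each $\eta>0$ there is $\delta>0$ such that the following holds for every $\delta'>0$ and all large $\lambda$. From every state of $R_\delta(y)$, with probability at least $e^{-\lambda(c(\Gamma)+\eta)}$, the process reaches $R_{\delta'}(y')$ before time $\lambda$ while $x$ stays within $\eta$ of $\Gamma$.*

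### 3.4 Connections to the original dynamics

Şimşekli et al. (2020) state that (1) targets $e^{-\beta f}$. Their invariance computation uses the velocity density $e^{-\beta g}$, whereas their formula for the friction uses $e^{-g_\alpha}$. These agree at $\beta=1$. Corollary 1 shows that the statement fails for other values of $\beta$, even on the logarithmic scale.

Exact invariance is restored by the kinetic energy $\beta^{-1}g_\alpha(\beta^{1/\alpha}v)$. It has $\kappa=(1+\alpha)/\beta$, so Theorem 1 gives $\theta=\beta$, as it must. The theorem shows that the outer factor $\beta^{-1}$ does all the cooling.

The requirement that $\theta$ be the same in all coordinates cannot be dropped. Take $f=\sum_if_i(x^i)$, $\Sigma=0$ and $\sigma$ constant. By the one-dimensional theorem, there are product invariant measures with rate $\sum_i\theta_i(f_i-\min f_i)$. This is a multiple of $f-\min f$ only if the $\theta_i$ coincide.

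## 4 An Example

Take the potential $f(x)=x^4/4-x^2/2$ used in the FULD paper. Let $\sigma$ pass from $1$ to $10$ in a small neighbourhood of the origin.

The Gaussian dynamics $dx=-\lambda f'\,dt+\sqrt2\,\sigma\,dB$ has stationary density proportional to $\sigma^{-2}\exp(-\lambda\int f'/\sigma^2)$. It sees wells of depths close to $1/4$ and $1/400$, and it still prefers the left well after a small tilt in favour of the right one.

For FULD with the same $\sigma$ and fixed $\beta$, Theorem 2 gives mean exit time $e^{\lambda/4+o(\lambda)}$ from both wells. For $\beta\ge\beta_0$, Theorem 1 shows that any small fixed tilt makes it concentrate on the lower well.

## 5 Conclusion and Future Directions

On steep losses, the temperature of FULD is a ratio of exponents. Selecting global minima requires that this ratio be the same in all coordinates, and requires no knowledge of the scale of the noise.

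Our results concern continuous time and the logarithmic scale. They do not determine prefactors, or how mass is shared among several global minima. We leave open position-dependent tail indices, large jumps that hit several coordinates at once, and losses that violate the slice condition.

---

# SUPPLEMENTARY DOCUMENT

Write $\langle v\rangle=(1+|v|^2)^{1/2}$. The positive constants $c,C$ do not depend on $\lambda$ and may change from line to line. Since $|\psi_i|\le C/\langle v\rangle$, the position has bounded speed. Hence (2) has a unique non-explosive solution, which is Feller and strong Markov. Its generator is denoted by $\mathcal L$.

Jumps of $L^i$ of modulus above $1$ are called *large*. The remaining noise has bounded jumps, and its drift and variance per unit time are $O(1/\beta)$. Our assumptions are preserved by reflecting a coordinate.

## A Proof of Proposition 1

Put $A=\sup_NA_N$. The functionals $A_N$ increase with $N$, are invariant under reparametrization, and do not increase on passing to a subpath. They are lower semicontinuous under uniform convergence, because runs are defined by strict inequalities. They are also superadditive:
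$$A_{N+N'}(x|_{[r,t]})\ge A_N(x|_{[r,s]})+A_{N'}(x|_{[s,t]}).$$

We use a standard compactness fact (cf. Aizenman and Burchard, 1999): *if paths $x^n$ in $K$ satisfy $\sup_nn_\rho(x^n)<\infty$ for every $\rho$, then a reparametrized subsequence converges uniformly.*

Indeed, cut $x^n$ into at most $M_k$ pieces of diameter at most $2^{-k}$, with $M_k$ independent of $n$. Let $h^n_k$ be an increasing homeomorphism onto $[0,1]$ that gives these pieces equal lengths, and take $\sum_{k\ge1}2^{-k}h_k^n$ as the new time. An interval shorter than $2^{-k}/M_k$ lies within two adjacent pieces, so the Arzelà–Ascoli theorem applies.

**Step 1: a local expansion.** Let $I(z)=\{i:\partial_if(z)=0\}$. Fix $z$, put $I=I(z)$, and let $J$ be its complement. As $y\to z$ with $I(y)=I$, we claim that
$$f(y)-f(z)=\sum_{j\in J}\big(\partial_jf(z)+o(1)\big)(y^j-z^j).\tag{3}$$
This plays the role of the projection formula of Bolte et al. (2007).

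Let $h=f(\cdot,z^J)$. Since $\nabla_If(y)=0$, we have $|\nabla h(y^I)|\le C|y^J-z^J|$. The Łojasiewicz inequality gives $h(y^I)-h(z^I)=o(|y^J-z^J|)$. A first-order expansion of $f(y)-h(y^I)$ in the coordinates $J$ completes the proof of (3).

**Step 2: every path satisfies $f(x_1)-f(x_0)\le A(x)$.** We may assume that the path is defined on $[0,1]$ and that $A(x)<\infty$. For $f(x_0)<\ell<f(x_1)$, let $t(\ell)$ be the first time at which $f(x)=\ell$. Put $M(\ell)=A(x|_{[0,t(\ell)]})$. Both functions are nondecreasing.

A set of reals has only countably many points that are isolated from the right. So for all but countably many $\ell$, the function $t$ is continuous at $\ell$ and there are $\ell_n\downarrow\ell$ with $I(x_{t(\ell_n)})=I(x_{t(\ell)})$. For large $n$, the interval $[t(\ell),t(\ell_n)]$ is a $j$-run for every $j\notin I(x_{t(\ell)})$. Keeping the positive terms in (3) and using superadditivity gives
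$$\ell_n-\ell\le(1+o(1))\big(M(\ell_n)-M(\ell)\big).$$
Thus $M'\ge1$ almost everywhere, and integration proves the claim.

**Step 3: if $A(x)=0$ and $x$ is not constant, then $f(x_1)<f(x_0)$.** By Step 2, $f(x_t)$ is nonincreasing. Suppose it is constant. Choose a point $z$ of the path that minimizes $|I(z)|$, and let $x_t=z$.

For $t'$ near $t$ we have $I(x_{t'})\subset I(z)$, so these sets are equal. Since $A(x)=0$, the terms of (3) for $y=x_{t'}$ are all nonpositive if $t'>t$, and all nonnegative if $t'<t$. Their sum is zero, so $x^J_{t'}=z^J$. Hence $x_{t'}$ is a critical point on the slice $\{x^J=z^J\}$. Assumption 3 gives $x_{t'}=z$ for $t'$ near $t$. The set $\{t:x_t=z\}$ is therefore open and closed, so $x$ is constant.

**Step 4: proof of part 1.** Call a sequence of paths in $K$ *free* if $A_N(x^n)\to0$ for every $N$. If part 1 failed, there would be a free sequence with $n_\rho(x^n)\to\infty$. We prove the following by induction on $m$:

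*A free sequence that approaches an $m$-dimensional slice $S$ uniformly has bounded $n_\rho$ for every $\rho$.*

The case $m=0$ is clear, and the case $m=d$ is what we need. Assume the statement for $m-1$. Let $\mathcal C_S$ be the finite set of critical points of $f|_S$ in $K$.

(a) *The statement holds locally off $\mathcal C_S$.* For $z\in(S\cap K)\setminus\mathcal C_S$, choose a coordinate $j$ that varies on $S$ and has $\partial_jf(z)\ne0$. Choose a small closed ball $D_z$ about $z$ in which every path is a $j$-run.

Consider a free sequence in $D_z$ approaching $S$. Its $j$-th coordinate is within $o(1)$ of a monotone function of bounded range. Suppose $n_\rho\ge k_n^2\to\infty$ along a subsequence. Cut each path into $k_n$ subpaths with $n_\rho\ge k_n$. On one of them the $j$-th coordinate has oscillation $o(1)$. A further subsequence of these subpaths approaches a slice of dimension $m-1$, contrary to the induction hypothesis.

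Now let $x^n$ be any free sequence approaching $S$, and fix $\delta>0$. An *$r$-step* is a subpath that starts at distance at least $\delta$ from $\mathcal C_S$ and ends on first reaching distance $r$ from its start.

(b) *For each small $r$ there is $c>0$ such that, for large $n$, every $r$-step of $x^n$ lowers $f$ by at least $c$.* By compactness, for small $r$ and large $n$ each such step lies in one of finitely many balls $D_z$. If the claim failed, (a) and the compactness fact would give a non-constant limit path with $A=0$ whose final value of $f$ is at least its initial value. This contradicts Step 3.

(c) *We have $\sup_{s\le t}(f(x^n_t)-f(x^n_s))\to0$.* Otherwise, along a subsequence, there are subpaths that cross a fixed interval $[\ell_1,\ell_2]$ of values of $f$ upwards while staying in it. We can choose this interval disjoint from $f(\mathcal C_S)$, so the subpaths stay at some distance $\delta$ from $\mathcal C_S$. Cut them into $r$-steps and a remainder. By (b), $\ell_2-\ell_1\le Cr$, which is false for small $r$.

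(d) *Conclusion.* Given $\rho$, take $\delta<\rho/4$ so that the $\delta$-balls about $\mathcal C_S$ are disjoint. Take $r<\rho/4$ as in (b). A subpath of diameter at least $\rho$ visits the complement of these balls by the time its diameter reaches $\rho/2$. It therefore contains an $r$-step.

If $n_\rho(x^n)\ge k$ for infinitely many $n$, then (b) and (c) give a decrease of $f$ by $kc-o(1)$. Hence $kc\le\max_Kf-\min_Kf$. This completes the induction.

**Step 5: proof of part 2.** Otherwise there are paths $x^n$ on which $f$ increases by more than $A_n(x^n)+\eta$. In particular, $A_n(x^n)$ is bounded. Part 1 and superadditivity give, for every $k$,
$$n_\rho\ge kN\ \Longrightarrow\ A_{kN}\ge k/N,\qquad N=N(\rho).\tag{4}$$
So $n_\rho(x^n)$ is bounded for every $\rho$. By lower semicontinuity, a limit path increases $f$ by at least $A+\eta$. This contradicts Step 2. ∎

## B Proof of Proposition 2

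**Lemma 1.** *Let $\vartheta<\theta$ satisfy $\vartheta\kappa_i>\max(1,\alpha_i)$ for all $i$. There is $\varepsilon>0$ such that, for every compact $K$ and every $N$, there is $c>0$ with*
$$\mathbb E\,e^{\vartheta\lambda A_N^*}\le e^{o(\lambda)}$$
*uniformly in the initial state. Here $A_N^*$ is defined like $A_N(x|_{[0,2T]})$, using only runs that lie in $K$, and adding $c\int_s^t\langle v^i_r\rangle^{-1}dr$ to the work of each $i$-run $[s,t]$.*

*Proof.* We first treat one coordinate and omit its index. Put $p=\vartheta\kappa$. Choose $\eta,\varepsilon>0$, the same for all coordinates, such that
$$p-\eta>\max(1,\alpha),\qquad p+\eta<1+\alpha+b,\qquad 2\eta<\alpha,\qquad 8\varepsilon p\le\eta.$$
By Assumption 2, for a large constant $D$,
$$\chi(v):=\frac{pv+D}{\langle v\rangle^2}+\frac\eta{\langle v\rangle}\ \ge\ \vartheta\psi(v)+\frac\eta{2\langle v\rangle}.$$
For $a\in[1/(2N),C]$, put $F=\lambda a$ and define
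$$\Phi(v)=\int_0^v\frac{\chi(r)}{\langle\gamma r/F\rangle}\,dr,\qquad\varphi=e^\Phi.$$
Then
$$|\Phi'|+|\Phi''|\le C/\langle v\rangle,\qquad \Phi(v)=(p+\eta\operatorname{sign}v)\log(\langle v\rangle\wedge\lambda)+O(1).\tag{5}$$
We claim that, wherever $F':=\lambda\partial_if(x)$ lies in $[F,(1+2\varepsilon)F]$,
$$\vartheta F\psi(v)+\frac{\mathcal L\varphi}{\varphi}\le-\frac{c\lambda}{\langle v\rangle}+\lambda^{-c}.\tag{6}$$

*Drift terms.* These equal $F(\vartheta\psi-k\chi)$, where $k=(\gamma v+F')/(F\langle\gamma v/F\rangle)$. There are three cases.

- If $v\ge0$, then $\chi\ge0$ and $k\ge1$.
- If $v<0$ and $\chi\le0$, then $k\le1+2\varepsilon$ and $|\chi|\le p/\langle v\rangle$.
- If $v<0$ and $\chi>0$, then $v$ lies in a fixed bounded set and $k\ge1-C/\lambda$.

In each case the drift terms are at most $-\eta F/(4\langle v\rangle)$ for large $\lambda$.

*Noise terms.* Fix $0<q<\min(1,\alpha)$. By (5), the noise without its large jumps contributes at most $C/\langle v\rangle$. Large jumps change $v$ by $z$, with $|z|\ge c$, at a rate with density at most $C\beta^{-1}|z|^{-1-\alpha}$.

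If $|z|\le\langle v\rangle/2$, then $\varphi(v+z)/\varphi(v)-1\le C(|z|/\langle v\rangle)^q$. These jumps contribute at most
$$C\langle v\rangle^{-q}\le C\sqrt\lambda/\langle v\rangle+C\lambda^{-q/2}.$$
If $|z|>\langle v\rangle/2$, then $\langle v+z\rangle\le3|z|$. When $\langle v\rangle\le\lambda$, these jumps contribute at most
$$\frac{C}{\beta\langle v\rangle^{p-\eta}}\int_{1/2}^\infty\frac{(z\wedge\lambda)^{p+\eta}}{z^{1+\alpha}}\,dz\le\frac{C\lambda^{p+\eta-\alpha}}{\beta\langle v\rangle}=\frac{o(\lambda)}{\langle v\rangle}.$$
The last equality is where $\vartheta<\theta$ is used. When $\langle v\rangle>\lambda$, they contribute at most $C\lambda^{2\eta-\alpha}$. This proves (6).

*Several runs.* Fix at most $N$ deterministic intervals $[s_k,t_k]\subset[0,2T]$, with indices $i_k$, signs $\varsigma_k$ and numbers $a_k$ as above. Intervals with the same index are not to overlap. Let $E$ be the event that $\varsigma_k\partial_{i_k}f(x)\in[a_k,(1+2\varepsilon)a_k]$ on $[s_k,t_k]$ for every $k$.

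Let $\varphi_k$ be the corresponding function, constructed after a reflection if $\varsigma_k=-1$. For $t\in[s_k,t_k]$ put
$$Y^k_t=\frac{\varphi_k(v^{i_k}_t)}{\varphi_k(v^{i_k}_{s_k})}\exp\Big(\vartheta\lambda a_k\varsigma_k(x^{i_k}_t-x^{i_k}_{s_k})+c'\lambda\int_{s_k}^t\frac{dr}{\langle v^{i_k}_r\rangle}\Big),$$
and keep $Y^k$ constant before and after this interval.

The factors that vary at any given time involve different coordinates, and these never jump together. The Gaussian cross terms are at most $C/\langle v^{i_k}\rangle$, by (5). Hence, for small $c'$, Itô's formula and (6) show that $e^{-d\lambda^{-c}t}\prod_kY^k_t$ is a nonnegative supermartingale when stopped at the first violation of $E$. By (5), each ratio of values of $\varphi_k$ is at least $\lambda^{-C}$. So the product of the exponential factors at time $2T$, multiplied by $1_E$, has expectation at most $e^{o(\lambda)}$.

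Finally, take any family of runs allowed in $A_N^*$. Round its intervals inwards and its forces downwards to the grid $\lambda^{-3}\mathbb Z$. This changes the exponent by $O(1)$, and the resulting event $E$ holds. There are only polynomially many grid families, so summing over them proves the lemma. ∎

**Proof of part 1.** On the event in question, a subpath in $K=\{f\le h_2\}$ raises $f$ by at least $h_2-h_1$. Proposition 1(2) gives $A_N^*\ge h_2-h_1-\eta$ for a suitable $N$. Apply Lemma 1 and Markov's inequality, then let $\eta\downarrow0$ and $\vartheta\uparrow\theta$. ∎

**Proof of part 2.** Fix $0<q<\min(1,\alpha_1,\dots,\alpha_d)$ and put $w(v)=\langle v/\lambda\rangle^q$. The drift contributes
$$-q\,\frac{\gamma|v|^2+\lambda v\cdot\nabla f}{\lambda^2+|v|^2}$$
to $\mathcal Lw/w$. The noise contributes $O(\lambda^{-q})$, because $|\nabla w|+|\nabla^2w|\le C/\lambda$ and $|w(v+z)-w(v)|\le|z/\lambda|^q$. Thus, for some $M_0$,
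$$\mathcal Lw\le\big(-c+C1_{|v|\le M_0\lambda}\big)w\qquad(x\in K).\tag{7}$$

All events below are intersected with the event that $x$ stays in $K$ up to time $T$. Fix $\vartheta,\varepsilon$ as in Lemma 1. Choose $\rho,a_0>0$ so that any path in $K$ of diameter below $\rho$ that has a point farther than $\delta$ from $\mathcal C_K$ is a run of force above $a_0$.

By (4) and Lemma 1, there is a fixed integer $k$ such that $n_\rho(x|_{[0,T]})<k$ except with probability $e^{-(M'+1)\lambda}$. Divide $[0,T]$ into $k$ equal blocks. When $n_\rho<k$, the path has diameter below $\rho$ on one of them.

For a fixed block, let $S$ be the time spent in $\{|v|\le M_0\lambda\}$. By (7), the expectation of $w$ at the start of the block is at most $w(v_0)+C$. The exponential supermartingale associated with (7), together with $w\ge1$, then gives
$$\mathbb E\,e^{cT/k-CS}\le w(v_0)+C.$$
Since $\log w(v_0)=O(\lambda)=o(T)$, every block has $S\ge cT$ except with probability $e^{-cT}$.

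Outside these exceptional events, suppose that $R_\delta(\mathcal C_K)$ is not visited. Then the block of small diameter is an $i$-run of force above $a_0$, for some $i$. Its work is bounded, and $\int\langle v^i\rangle^{-1}\ge cT/\lambda$ on it. Hence $A_N^*\ge c\log\lambda$ for a fixed $N>1/a_0$. By Lemma 1 this has probability at most $e^{-cT}$. ∎

## C Proof of Proposition 3

Call a time interval of length at most $1$ *quiet* if it contains no large jumps other than those we prescribe, and the accumulated remaining noise stays bounded by a large constant $C_0$. Conditionally on the large jumps, Doob's inequality gives this bound probability at least $1/2$. The absence of further large jumps also costs only a constant factor. We require all intervals below to be quiet, and we concatenate them by the strong Markov property.

**Resetting the velocity.** Put $\Lambda=\exp(\lambda/\sqrt{\log\lambda})$. Suppose the current velocity $v$ and a target $v'$ have all components at most $2\Lambda$ in modulus. In an interval of length $1/\Lambda$, prescribe one large jump in each coordinate. Its size $z$ is to lie in a unit interval on which $\sigma_i(x)z=v'^i-v^i+O(1)$.

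The drift and the variation of $\sigma$ cause errors $O(1)$. So the final velocity is $v'+O(1)$, and $x$ moves by $O(1/\Lambda)$. The probability is at least $\Lambda^{-C}=e^{-o(\lambda)}$.

**Moving one coordinate.** We wish to move $x^i$ by a bounded distance $s$, which after a reflection is in the positive direction. Let $a>0$ bound $|\partial_if|$ near the segment, and fix $\zeta\in(0,1/4]$. Reset $v^i$ to $0$ and all other velocities to $\Lambda$. Put $V=\lambda^{1-2\zeta}$ and repeat the following cycle, which always starts with $|v^i|\le2\lambda^{1-\zeta}$.

1. In time $1/\lambda$, prescribe one large jump $z$ of $L^i$ with $v^i+\sigma_i(x)z\in[V,2V]$, where $(x,v)$ is the state at the start of the cycle. The admissible $z$ form a set of length at least $cV$ in $[-C\lambda,C\lambda]$. Afterwards $v^i\in[V-C,2V+C]$.
2. Wait until $v^i$ leaves $(\lambda^\zeta,\lambda^{1-\zeta})$ or one unit of time has passed.

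Each cycle has conditional probability at least
$$c\,\beta^{-1}\lambda^{-1}V\lambda^{-1-\alpha_i}=\lambda^{-(1+\alpha_i+b+2\zeta)+o(1)}.$$

The first phase moves $x^i$ by $O(1/\lambda)$. In the second phase, let $\tilde v$ be $v^i$ minus the noise accumulated in that phase. Then $|\tilde v-v^i|\le C_0$, and
$$\dot x^i=\frac{\kappa_i+o(1)}{\tilde v},\qquad|\dot{\tilde v}|\le(a+o(1))\lambda.$$
So $x^i$ advances by at least $(\kappa_i-o(1))|\Delta\log\tilde v|/(a\lambda)$. An exit at the bottom gives $|\Delta\log\tilde v|\ge(1-3\zeta)\log\lambda-C$. An exit at the top gives $|\Delta\log\tilde v|\ge\zeta\log\lambda-C$. If there is no exit, $x^i$ advances by at least $c\lambda^{\zeta-1}$, which is larger still.

Thus each cycle advances $x^i$ by at least
$$(\kappa_i-o(1))\,\frac{\zeta'\log\lambda}{a\lambda},$$
with $\zeta'=\zeta$. If $\partial_if>0$ on the segment, then $\tilde v$ decreases, an exit at the top is impossible, and we may take $\zeta'=1-3\zeta$. Each cycle advances $x^i$ by at most $C\lambda^{-\zeta}$, so the overshoot is $o(1)$.

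The number of cycles and their total duration are $O(\lambda/\log\lambda)=o(\log\Lambda)$. The other velocities equal $e^{-\gamma t}\Lambda+O(\lambda)$ and so remain in $[\sqrt\Lambda,2\Lambda]$. The other coordinates of $x$ therefore move by $o(1)$. The whole move has probability at least
$$\exp\Big(-\lambda as\,\frac{1+\alpha_i+b+2\zeta}{\kappa_i\zeta'}-o(\lambda)\Big).$$
Call the coefficient of $-\lambda$ the cost. Taking $\zeta=1/4$, any axis-parallel segment near $K$ costs at most $Cs$, uniformly in the segment. Letting $\zeta\downarrow0$, a strictly uphill segment costs at most $\theta s\max|\partial_if|$, up to an arbitrarily small error.

**Following $\Gamma$.** First move from the initial position to $y$, at cost at most $C\delta$. Replace each straight segment of $\Gamma$ by a nearby axis-parallel staircase, whose length is at most $\sqrt d$ times as large.

For a gradient trajectory of duration $t_0$, take a fine partition of time and perform each increment one coordinate at a time. Fix $\eta_1>0$. The moves for which $|\partial_if|\ge\eta_1$ at the start of the increment are strictly uphill once the mesh is small. As the mesh tends to zero, their total cost is at most
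$$\theta\int_0^{t_0}|\nabla f|^2dt+o(1)=\theta\cdot(\text{increase of }f)+o(1).$$
The other moves have total length at most $d\eta_1t_0+o(1)$.

Choose $\eta_1$, then the mesh, then $\delta$ small. There are finitely many moves, so the accumulated position error tends to zero as $\lambda\to\infty$. Finish by resetting the velocity to $0$. ∎

## D Proof of Theorems 1 and 2

We treat both theorems through a stationary process $Z=(x,v)$. The induction over levels in Step 4 follows the idea of weak reversibility in Hajek (1988).

**Step 1: the stationary process.** For Theorem 1 on the torus, (7) holds everywhere. The Krylov–Bogoliubov argument gives an invariant measure, and every invariant measure $\pi$ has $\pi(w)\le C$.

On $\mathbb R^d$, put $g_i(v)=\int_0^v\psi_i$ and
$$H=\lambda f(x)+\sum_ig_i(v^i)+\frac1\lambda\sum_i\frac{\partial_if(x)}{1+|\nabla f(x)|^2}\arctan v^i.$$
By the Hessian bound, the derivative of $H$ along the noise-free part of (2) is
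$$-\gamma\sum_iv^i\psi_i(v^i)-\sum_i\frac{(\partial_if)^2}{(1+|\nabla f|^2)\langle v^i\rangle^2}+O(1/\lambda).$$
This is at most $-c$ outside a compact subset of phase space that does not depend on $\lambda$.

We have $|g_i(v+z)-g_i(v)|\le C\log(2+|z|)$. So for a small fixed $\epsilon_0>0$, the noise contributes at most $C/\beta$ to $e^{-\epsilon_0H}\mathcal Le^{\epsilon_0H}$. For $\beta\ge\beta_0$ it follows that
$$\mathcal Le^{\epsilon_0H}\le-ce^{\epsilon_0H}+e^{C\lambda}.$$
Invariant measures therefore exist, and each has $\pi(e^{\epsilon_0H})\le e^{C\lambda}$.

For Theorem 1, let $Z$ be started from the chosen invariant measure. Let $\mathcal C$ be the finite set of critical points of $f$, and write $W=\mathbb X$.

For Theorem 2, restart (2) from its initial state whenever $x$ leaves $W$. We check that $\mathbb E\tau<\infty$. By Proposition 3 and compactness of $\overline W$, every state with $|v|\le\lambda^2$ leads to an exit within time $\lambda$ with probability at least $e^{-C\lambda}$. After a failed attempt, (7) bounds the mean time until the process exits or again has $|v|\le\lambda^2$, uniformly over attempts. Hence $\mathbb E\tau<\infty$.

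Let $Z$ be the stationary version of this regenerative process. Its restarts occur at mean rate $1/\mathbb E\tau$ and are at least a fixed time apart. By (7), its law satisfies
$$\pi(w)=\frac{\mathbb E\int_0^\tau w(v_t)\,dt}{\mathbb E\tau}\le C.$$
In this case let $\mathcal C$ be the set of critical points in $\overline W$. Every restart is a visit to $R_\delta(\mathcal C\cap W)$.

In all cases, the moment bounds give for every $M'$ a compact $K$ and an $M$ such that $\pi(K\times\{|v|\le e^{M\lambda}\})\ge1-e^{-M'\lambda}$. Proposition 2(1) confines the path to a larger sublevel set up to a similar error. Proposition 2(2) then gives, for every $\delta>0$,
$$\lambda^{-1}\log\mathbb P\big(Z\text{ does not visit }R_\delta(\mathcal C)\text{ during }[0,T]\big)\to-\infty.\tag{8}$$

**Step 2: exponents.** Fix a sequence $\lambda\to\infty$ and take limits along a free ultrafilter, so that they all exist. The conclusions will not depend on these choices. Put
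$$Q(E)=-\lim\lambda^{-1}\log\mathbb P(Z\text{ visits }E\text{ during }[0,1])\in[0,\infty].$$
By stationarity, $Q$ is unchanged if $[0,1]$ is replaced by a longer interval of polynomial length. Define
$$m(y)=\lim_{\delta\downarrow0}Q(R_\delta(y)),\qquad u(y)=m(y)-\theta f(y).$$
By (8), $\min_{\mathcal C}m=0$.

Proposition 3 gives $m(y')\le m(y)+c(\Gamma)$ for its curves $\Gamma\subset W$. For $y\in W$, let $z(y)\in\mathcal C\cap W$ be the limit of gradient descent from $y$. Join $z(y)$ by a short segment to a point of this trajectory, and follow the trajectory upwards. This shows that
$$u(y)\le u(z(y)).\tag{9}$$

**Step 3: balance across the rim of a well.** Let $U\subset W$ be a component of $\{f<\ell\}$, and suppose that $u$ has a constant value $u_U$ on $\mathcal C\cap U$. Let $z_*\in\mathcal C\cap\partial U$. We claim that
$$u(z_*)\ge u_U,\quad\text{with equality if }z_*\in W.\tag{10}$$
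If $z_*\in W$, the inequality $u(z_*)\le u_U$ follows from (9) at points $y\in U$ tending to $z_*$, followed by a short segment from $y$ to $z_*$.

For the other inequality, take $\delta$ small and put $E=R_\delta(\mathcal C\cap U)$ and $E'=R_\delta(\mathcal C\setminus U)$. A *passage* from $E$ to $E'$ begins at the last exit from $E$ before a visit to $E'$. Passages in the two directions alternate. So by stationarity they begin at the same mean rate $j$. Since $x$ has bounded speed and restarts are a fixed time apart, at most $C$ passages begin in unit time.

Suppose a passage from $E$ to $E'$ begins in $(0,1]$. Apart from the negligible event in (8), it ends by time $T+1$. The process then visits some $R_\delta(z)$ with $z\in\mathcal C\cap U$ during $[0,1]$, and afterwards reaches level $\ell-C\delta$ before any further restart. Proposition 2(1) gives
$$-\lim\lambda^{-1}\log j\ \ge\ \min_{z\in\mathcal C\cap U}\big[Q(R_\delta(z))+\theta(\ell-f(z))\big]-C\delta.\tag{11}$$

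Conversely, fix $\eta>0$ and choose $y\in U$ close to $z_*$. For small $\delta$, Proposition 3 leads from $R_\delta(z_*)$ to $R_{\delta'}(y)$ with probability at least $e^{-\eta\lambda}$. For small $\delta'$, Proposition 2 shows that the process then stays in a compact subset of $U$ and visits $E$ within time $T$, with probability $1-o(1)$.

A restart can interrupt this route only if $z_*\in\partial W$. In that case $U=W$, and the restart is itself a visit to $E$. Hence
$$-\lim\lambda^{-1}\log j\le m(z_*)+\eta.$$
Combining this with (11) and letting $\delta,\eta\downarrow0$ gives $m(z_*)\ge u_U+\theta\ell$. This proves (10).

**Step 4: $u$ is constant on $\mathcal C\cap W$.** We proceed upwards through the critical values $\ell$ of $f$ on $W$. Suppose that $u$ is constant on the critical points of each component $U\subset W$ of $\{f<\ell\}$. This is vacuous at the lowest value.

A component of $\{f\le\ell\}$ in $W$ is a finite union of closures $\overline U$ and critical points of level $\ell$. A regular point of level $\ell$ lies in exactly one $\overline U$, so different closures meet only at critical points. By (10) and connectedness, $u$ is constant on the critical points of this component.

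Let $\ell'$ be the next critical value on $W$. If there is none, take $\ell'=\infty$ for Theorem 1 and $\ell'=h$ for Theorem 2. Consider a path in $W\cap\{f<\ell'\}$ joining two critical points. Gradient descent deforms it into $\{f\le\ell+\eta\}$ for any $\eta>0$, keeping its endpoints fixed. A decreasing intersection of compact connected sets is connected, so the endpoints lie in one component of $\{f\le\ell\}$. This completes the induction.

By (10), $u$ is at least as large on $\mathcal C\cap\partial W$ as on $\mathcal C\cap W$. Since $\min_{\mathcal C}m=0$, writing $f_W=\min_Wf$ we obtain
$$u=-\theta f_W\ \text{ on }\mathcal C\cap W,\qquad u\ge-\theta f_W\ \text{ on }\mathcal C.$$

**Step 5: conclusion.** By (9),
$$m(y)\le\theta(f(y)-f_W)\qquad(y\in W).\tag{12}$$
Let $\ell$ be any level, with $\ell<h$ in the case of Theorem 2. By (8), a visit to $\{f\ge\ell\}$ during $[T,T+1]$ is preceded by a visit to $R_\delta(\mathcal C)$ during $[0,T]$, up to a negligible event. Applying Proposition 2(1) and letting $\delta\downarrow0$ gives
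$$Q(\{f\ge\ell\})\ge\min_{z\in\mathcal C}\big[m(z)+\theta(\ell-f(z))\big]=\theta(\ell-f_W).\tag{13}$$

For Theorem 1, (13) with $\ell=\inf_Ff$ is the upper bound. Since $x$ has bounded speed,
$$\mu_\lambda(\{|x-y|<2\delta\})\ge c\delta\,\mathbb P\big(Z\text{ visits }R_\delta(y)\text{ during }[0,1]\big).$$
So (12) gives the lower bound.

For Theorem 2, the probability of a restart in unit time is comparable to $1/\mathbb E\tau$. A restart is immediately preceded by a visit to $\{f\ge\ell\}$, for every $\ell<h$. Hence (13) gives $\lim\lambda^{-1}\log\mathbb E\tau\ge\theta(h-f_W)$.

Finally, since $\overline W\ne\mathbb X$, there are arbitrarily short segments from points $y\in W$ to points outside $\overline W$. Proposition 3 along such a segment, together with (12), gives the reverse inequality. ∎
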